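\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Complexity of Approximate Equilibria in\\ Routing Games with Progressive Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a routing game with progressive filling and constant allocation rates, each of $n$ players selects a route and receives a weighted max-min fair share of the capacity of $m$ resources. Pure Nash equilibria and strong equilibria always exist. We study how well they can be approximated in polynomial time.

We prove that computing an $n^{\gamma}$-approximate pure Nash equilibrium is PLS-complete for some constant $\gamma>0$. This holds in directed acyclic networks with three distinct rates, at most two paths per player and polynomially bounded numbers. For unweighted max-min fairness, the problem is PLS-complete for every constant factor below $2$ in such networks, and for a factor $\Omega(\log n)$ if strategies are listed explicitly.

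On the positive side, suppose that every resource is available to at most $k\le n$ players who have a choice. For arbitrary constant rates, we compute a $k$-approximate strong equilibrium in polynomial time. Unless all of PLS is solvable in polynomial time, this is optimal up to an absolute constant factor for every fixed $k$, already for Nash equilibria of unweighted games with explicit strategies. For unweighted games we also compute an $O(\sqrt{k\log m})$-approximate pure Nash equilibrium in expected polynomial time.
\end{abstract}

\section{Introduction}

Max-min fairness and its weighted variant are standard models of how flow control divides the capacity of a network. Both are produced by \emph{progressive filling}: all users raise their bandwidth, and a user stops as soon as one of his links is full~\cite{BG}. When users can also select their routes, the outcome is a game. Yang et al.~\cite{Yang} introduced this game for max-min fairness. Harks, Hoefer, Schewior and Skopalik~\cite{HHSS} extended it to general allocation rates and proved that every sequence of improving moves, even by coalitions, is finite. Thus a pure Nash equilibrium (PNE) and a strong equilibrium (SE) always exist.

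This explains the stability of a network only if a stable routing can be reached in reasonable time. Efficient algorithms are given in~\cite{HHSS} for special cases, such as unweighted players with a common source and sink, or a constant number of players. The hardness results of that paper for equilibria concern SE only. It leaves open whether a PNE can be found efficiently when many users connect different terminals.

One might expect that at least an approximate equilibrium is easy to find. A link is described by a single number, its capacity, so there are no steep cost functions from which to build hard instances. For congestion games with linear costs, constant-factor approximate equilibria can indeed be computed efficiently~\cite{CFGS}. We show that progressive filling behaves very differently. The cause is its defining feature: capacity that one user cannot exploit is passed on to the others.

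\subsection{Our Results}

In an $\alpha$-PNE no player can raise his bandwidth by a factor of more than $\alpha$. In an $\alpha$-SE no coalition can do so for all of its members. All our results are for constant allocation rates, that is, for weighted max-min fairness.

\paragraph{Hardness.}
Our main result is that computing an $n^\gamma$-PNE is PLS-complete for some constant $\gamma>0$ (Theorem~\ref{thm:main}). The networks are acyclic, every player has at most two paths, and there are three distinct rates. All numbers are polynomially bounded integers. With equal rates, the problem remains PLS-complete in such networks for every constant $\alpha<2$. In particular, this settles the complexity of exact PNE in the games of~\cite{Yang,HHSS}. With equal rates and explicitly listed strategies, it is PLS-complete for some $\alpha=\Omega(\log n)$.

\paragraph{Algorithms.}
A game has \emph{contention at most $k$} if every resource is available to at most $k$ players who have more than one strategy. Traffic on fixed routes is not counted, and $k=n$ is always valid. We compute a $k$-SE in polynomial time, however much the rates differ (Theorem~\ref{thm:det}). For equal rates we compute an $O(\sqrt{k\log m})$-PNE in expected polynomial time (Theorem~\ref{thm:rand}). Both algorithms work for networks and for explicit strategies.

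\paragraph{Thresholds.}
For every fixed $k\ge49$, computing a $\frac{k}{49}$-PNE is PLS-complete in games with contention at most $k$, equal rates and explicit strategies. Suppose that not all of PLS is solvable in polynomial time. Then the best factor achievable in polynomial time is $\Theta(k)$ in terms of the contention. For general constant rates it is $n^{\Theta(1)}$ in terms of the number of players. Both statements hold for PNE and for SE. We do not determine the exponent of $n$.

\paragraph{Techniques.}
We show that a single run of progressive filling can evaluate a Boolean circuit that inspects the players one by one and stops those whom it finds on a wrong route. The circuit can then leave the spare capacity to one selected player, who obtains a large gain. The main difficulty is that a state may leave no spare capacity where the next move needs it. We construct \emph{locks} that certify a satisfying assignment of a formula. When a lock is not in use, it can be rewritten from \emph{every} state, with a large gain in every step.

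\subsection{Related Work}

The closest work is~\cite{HHSS}, whose model and potential function we use. The class PLS was introduced by Johnson et al.~\cite{JPY}. For congestion games, Fabrikant et al.~\cite{FPT} proved that computing a PNE is PLS-complete, and Skopalik and V\"ocking~\cite{SV} extended this to approximate PNE. Harks et al.~\cite{HHKS} obtained corresponding hardness results for bottleneck congestion games. The results of~\cite{SV,HHKS} use freely chosen delay functions and do not carry over to the sharing of fixed capacities. The general idea of players who lock the inputs of a verified computation appears in~\cite{SV}.

We reduce from the problem \textsc{Iter}~\cite{Morioka,FGHS}. One of our gadgets uses a known tree-shaped hypergraph that is not two-colorable, see P\'alv\"olgyi~\cite{Pal} and the related construction of Pach et al.~\cite{PTT}. Our second algorithm combines the usual sequence of linear programs for fair splittable routing~\cite{NP} with randomized rounding~\cite{RT}.

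\section{Progressive Filling Games}

A \emph{progressive filling game} (PFG) has $n$ players and $m$ resources. Resource $r$ has a rational capacity $c_r>0$. Player $i$ has a rational \emph{rate} $w_i>0$ and a set of strategies, which are nonempty sets of resources. The strategies are either listed explicitly, or they are all $s_i$-$t_i$-paths of a directed graph. In the second case we speak of a \emph{network} PFG. If all rates are $1$, the game is a \emph{max-min-fair game} (MMFG). A player is \emph{rigid} if he has one strategy and \emph{flexible} otherwise.

A state $S$ assigns a strategy $S_i$ to every player. In the \emph{run} on $S$, player $i$ has bandwidth $w_it$ at time $t$ until one of his resources is saturated. At this \emph{finishing time} $t_i(S)$ he is \emph{fixed}, and his payoff is $b_i(S)=w_it_i(S)$. A feasible vector $(w_it_i)_i$ is the outcome of the run if and only if every player $i$ uses a saturated resource on which $t_i$ is largest. This is the standard bottleneck condition~\cite{BG}.

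Let $\alpha\ge1$. A state $S$ is an \emph{$\alpha$-SE} if no nonempty coalition $C$ can move to a state $T=(T_C,S_{-C})$ with $b_i(T)>\alpha\, b_i(S)$ for all $i\in C$. It is an \emph{$\alpha$-PNE} if this holds for coalitions of size one.

Every improving move lexicographically increases the sorted vector of finishing times, and best responses can be computed in polynomial time~\cite[Sections 3 and 5.1]{HHSS}. Finishing times have polynomial encoding length. Hence computing an $\alpha$-PNE is in PLS. The following observation is implicit in~\cite[Section 3]{HHSS}.

\begin{lemma}\label{lem:prefix}
Let $S$ and $T$ differ only in the strategies of players in $C$, and let $\theta\le\min\{t_i(S),t_i(T)\}$ for all $i\in C$. Then every player has the same bandwidth at time $\theta$ in both runs.
\end{lemma}

\begin{proof}
Suppose the runs agree up to a time $t<\theta$. A resource that is saturated at time $t$ in one state carries no member of $C$ in that state. In the other state it therefore carries at least the same players and is saturated as well. So the same players are fixed at time $t$. The claim follows by induction over the finishing times.
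\end{proof}

\section{Computing Approximate Equilibria}

In this section we are given a bound $k\ge1$ on the contention. Both algorithms perform a \emph{deferred run}. The rigid players are \emph{placed} on their strategies at time $0$, and all others are \emph{pending}. A pending player $i$ may be placed on a strategy at any time $t>0$. He then starts with bandwidth $w_it$, which must fit into the residual capacities. Placed players are raised and fixed as usual. We write $\rho_r$ for the current residual capacity of $r$, counting placed players only.

A deferred run that ends in a state $S$ produces exactly the bandwidths $b_i(S)$. Indeed, every player is fixed at a saturated resource, and nobody can be placed on that resource afterwards. So the bottleneck condition holds.

\subsection{General Constant Rates}

\begin{theorem}\label{thm:det}
In PFGs with constant rates and contention at most $k$, a $k$-SE can be computed in polynomial time.
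\end{theorem}

\begin{proof}
Call a strategy of a pending player $i$ \emph{open} at time $t$ if $\rho_r>kw_it$ for all its resources $r$. At time $0$ all strategies are open. We repeat the following steps until all players are fixed.
\begin{enumerate}
\item Advance to the first time $t$ at which an unfixed placed player has a saturated resource, or a pending player has no open strategy.
\item For every pending player $i$, record a strategy $P_i$ with $\rho_r\ge kw_it$ for all $r\in P_i$.
\item While some pending player $i$ has no open strategy, place him on $P_i$ and update $\rho$.
\item Fix all placed players who use a saturated resource.
\end{enumerate}
At the start of an iteration every pending player has an open strategy. Hence the strategies in Step 2 exist by continuity. In Step 3 at most $k$ players are added to a resource, and each takes at most a $\frac1k$-fraction of its residual capacity from Step 2. So all placements fit.

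Every iteration places or fixes a player, so there are at most $2n$ iterations. In networks, Steps 1--3 are bottleneck path computations. Each event time is of the form $(c_r-B)/w$, where $B$ is a sum of final bandwidths and $w$ is a sum of at most $n+k$ rates. Thus the running time is polynomial.

Let $S$ be the resulting state. Suppose a coalition $C$ moves to $T$ and every member gains a factor of more than $k$. We may drop the rigid members from $C$. Let $i$ be the member who was placed first, say at time $\theta$. All members finish no earlier than $\theta$ in $S$, and hence also in $T$. Just before $i$ was placed, $T_i$ was not open, so some $r\in T_i$ had $\rho_r\le kw_i\theta$. This residual capacity counts only players outside $C$. By Lemma~\ref{lem:prefix}, they reach the same bandwidths at time $\theta$ in $T$. Therefore $b_i(T)\le kw_i\theta\le k\,b_i(S)$, a contradiction.
\end{proof}

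\subsection{Max-Min-Fair Games}

With equal rates, the factor can be improved when $k$ is large compared to $\log m$.

\begin{theorem}\label{thm:rand}
Let $\Delta=\lceil\sqrt{k\ln(4m)/2}\,\rceil$. In MMFGs with contention at most $k$, a $(2\Delta+1)$-PNE can be computed in expected polynomial time.
\end{theorem}

\begin{proof}
We maintain a rounding error $E_r$ for every resource, initially $0$. If $|E_r|\ge\Delta$ ever occurs, we restart. At time $t>0$, the \emph{budget} of $r$ is
\[\lambda_r=\rho_r/t+E_r-\Delta .\]
A \emph{plan} assigns to every pending player a probability distribution over his strategies, such that the expected number $x_r$ of pending players on $r$ satisfies $x_r\le\max\{\lambda_r,0\}$ for all $r$. A plan exists for small $t$. As long as nobody is placed, the budgets are continuous, non-increasing and eventually negative. So if some player is pending, there is a last time $t$ at which a plan exists. We advance the deferred run to this time.

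Let $Q$ be the set of resources whose constraint is tight in all plans. By averaging, we obtain a plan $x$ that is tight only on $Q$. Let $I$ be the set of pending players all of whose strategies meet $Q$. A player outside $I$ puts no probability on $Q$. Otherwise we could shift a small amount to a strategy that avoids $Q$ and obtain a plan with slack on $Q$. Moreover, $I\neq\emptyset$. Otherwise $x$ would have no load on $Q$ and slack elsewhere, so it would remain a plan slightly after $t$.

We place the players of $I$ independently according to $x$. To $E_r$ we add the number of players just placed on $r$ minus its expectation $x_r(I)$. Then $\lambda_r$ decreases by exactly $x_r(I)$. This has three consequences.
\begin{itemize}
\item The rest of $x$ is a plan for the remaining players, so we can iterate.
\item If a player was placed on $r$, then $x_r>0$, so $\lambda_r\ge0$ still holds. Hence $\rho_r\ge(\Delta-E_r)t>0$, and the placement fits.
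\item For $r\in Q$ we now have $\lambda_r\le0$, and hence $\rho_r<2\Delta t$.
\end{itemize}
When nobody is pending, we complete the run. Let $S$ be the final state. Consider an improving move to $T$ by a player $i\in I$ who was placed at time $t$. His new strategy contains some $r\in Q$. By Lemma~\ref{lem:prefix}, the other placed players reach the same bandwidths at time $t$ in $T$. Thus $b_i(T)\le\rho_r+t\le(2\Delta+1)\,b_i(S)$.

For fixed $r$, the error $E_r$ is a martingale with at most $k$ steps, each of them a centered Bernoulli variable given the past. By the maximal Azuma--Hoeffding inequality~\cite{Hoeffding}, $|E_r|$ reaches $\Delta$ with probability at most $2e^{-2\Delta^2/k}\le\frac1{2m}$. So an attempt succeeds with probability at least $\frac12$.

An attempt has at most $n$ rounds. In each round, the times at which a player is fixed or a budget changes sign split the time axis into $O(n+m)$ pieces. On each piece, the plans are described by linear constraints in $x$ and $1/t$, with unit flows as variables in the network case. Hence $t$, $Q$ and $x$ are found by polynomially many linear programs. Their matrices have polynomial encoding length, and the errors $E_r$ occur only on the right-hand sides. So each round adds only polynomially many bits to the common denominator of the errors.
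\end{proof}

\section{Hardness of Approximate Equilibria}

\begin{theorem}\label{thm:main}
There are constants $\gamma,c>0$ such that computing an $\alpha$-PNE is PLS-complete in each of the following cases.
\begin{enumerate}[(a)]
\item Network PFGs on acyclic graphs with at most three distinct rates from $\{1,\dots,n\}$, for $\alpha=n^\gamma$.
\item Network MMFGs on acyclic graphs, for every fixed rational $\alpha\in[1,2)$.
\item MMFGs with explicit strategies, for $\alpha=\lceil c\log n\rceil$.
\item MMFGs with explicit strategies and contention at most $k$, for every fixed $k\ge49$ and $\alpha=k/49$.
\end{enumerate}
In all cases this holds even if every player has at most two strategies and the capacities are integers bounded by a polynomial in $n$.
\end{theorem}

Every $\alpha$-SE is an $\alpha$-PNE, so computing an $\alpha$-SE is PLS-hard in the same cases. The proof has three parts. Section~\ref{sec:sim} shows that progressive filling can simulate a purely combinatorial process. Section~\ref{sec:lock} constructs locks within this process, and Section~\ref{sec:red} combines them into a reduction.

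\subsection{Simulating Inspection Rules}\label{sec:sim}

A \emph{cell system} consists of \emph{cells} and \emph{agents}. The cells are arranged in disjoint sequences called \emph{lines}, and cell $e$ has a positive integer capacity $u_e$. Agent $i$ has a positive integer weight $w_i$ and two disjoint \emph{options}, numbered $0$ and $1$. Each option is a possibly empty set of consecutive cells of one line. The system is \emph{separated} if no agent has two nonempty options on the same line.

A \emph{configuration} puts every agent on one of his options. The \emph{room} of a cell is its capacity minus the total weight on it. A configuration is \emph{overloaded} if some room is negative.

A \emph{rule} is a procedure, given by Boolean circuits, that receives a \emph{mode} bit and \emph{inspects} every agent once. In each step it uses the mode and the positions seen so far to name the next agent and a \emph{preferred} option for him. Only then does it learn his position. Fix an integer $A\ge1$.
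\begin{itemize}
\item An agent is \emph{misplaced} if he is not on his preferred option.
\item Agent $i$ is \emph{movable} if he is misplaced and every cell of his preferred option has room at least $Aw_i$.
\item A configuration is \emph{stable} if no agent is movable, where the mode is $1$ if the configuration is overloaded and $0$ otherwise.
\end{itemize}

\begin{theorem}\label{thm:sim}
Let a cell system with largest weight $w_{\max}$, a rule, and positive integers $A$ and $1/\varepsilon$ be given, with all numbers in unary. In polynomial time one can construct a PFG with the following properties.
\begin{enumerate}[(i)]
\item Every agent is a player whose rate is his weight and whose two strategies correspond to his options. All other players have rate $1$ and at most two strategies.
\item For $\alpha=A+(1-\varepsilon)/w_{\max}$, every $\alpha$-PNE induces a stable configuration.
\item The capacities are integers bounded by a polynomial in the number of players. If each cell lies in options of at most $k\ge1$ agents, the contention is at most $k$.
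\item If the system is separated, the game can be realized as a network PFG on an acyclic graph.
\end{enumerate}
\end{theorem}

\begin{proof}
The flexible players are the agents, one \emph{flag}, and one \emph{pointer} for each agent. The flag and the pointers have rate $1$ and two empty options.

\paragraph{The circuit.}
We describe a circuit with one input, called a \emph{sensor}, for each cell. Its gates are numbered $1,\dots,\Gamma$ in topological order. Gate $1$ is the NOR of all sensors and will have value $1$ exactly if the configuration is not overloaded. No other gate reads a sensor.

Every other gate is a NOR of earlier gates or a \emph{probe}. A probe belongs to a flexible player $i$ and an option $\beta$, and it has one earlier gate as its input. Its value is $1$ if the input is $0$ and $i$ is on option $\beta$. In this case we say that it \emph{hits} $i$. Otherwise its value is $0$.

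To \emph{test} $(i,\beta)$ means to set the input of such a probe to $0$. We inspect a player by testing the option that is not preferred. This reveals his position and hits him exactly if he is misplaced. The circuit proceeds as follows.
\begin{enumerate}
\item Inspect the flag. The preferred option is $1$ if the configuration is overloaded and $0$ otherwise.
\item Run the rule, with the position of the flag as the mode.
\item Let $\mu$ be the movable agent of smallest index, if there is one. Inspect all pointers. The preferred option is $1$ for the pointer of $\mu$ and $0$ for all others.
\item Test both options of every agent whose pointer is on option $0$.
\end{enumerate}
We provide a probe for every pair $(i,\beta)$ at every inspection and at Step 4, and we give input $1$ to the probes that are not tested. Then $\Gamma$ is polynomial.

\paragraph{The game.}
Let $M=\max_eu_e+Aw_{\max}+\sum_iw_i+2$, where the sum is over the agents. Put
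\[\delta=\frac{\varepsilon}{28\,\Gamma M},\qquad \eta=7\Gamma\delta=\frac{\varepsilon}{4M},\qquad K=\frac{4M}{\delta}.\]
Let $\tau_g=1+(7g-1)\delta$ for a gate $g$, and $\tau_g=1-\delta$ for a sensor $g$.

Every sensor or gate $g$ has a resource $r_g$. For a sensor this is its cell $e$, with capacity $u_e+2-\varepsilon/2$. For a gate $h$ let $B_h=K\sum_g(\tau_g+5\delta)$, where $g$ ranges over the inputs of $h$. The capacity of $r_h$ is $B_h+\tau_h$ for a NOR gate and $B_h+\tau_h+\delta$ for a probe.

Strategy $\beta$ of a flexible player $i$ consists of the resources of all probes for $(i,\beta)$, in increasing order, followed by the cells of his option $\beta$.

For every wire from $g$ to $h$ we create $K$ \emph{relays}. A relay has a resource $p$ of capacity $2\tau_g+3\delta$, a resource $p'$ of capacity $2\tau_g+7\delta$, and two rigid players. The \emph{sender} uses a private resource of capacity $\tau_g+3\delta$, then $p$, then $p'$. The \emph{receiver} uses $r_h$, then $p'$.

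Finally, every sensor or gate $g$ has a rigid \emph{output player}. He uses $r_g$, then a private resource of capacity $\tau_g+\delta$, then the resources $p$ of all relays leaving $g$. Let $t_g$ be his finishing time. We say that $g$ \emph{signals} $1$ if $t_g\le\tau_g$ and that it signals $0$ if $t_g=\tau_g+\delta$.

\begin{lemma}\label{lem:circuit}
In every state, gate $1$ signals $0$ if the configuration is overloaded and $1$ otherwise. Every other gate signals its value. A player who is hit finishes by time $1+\eta$. A flexible player who is not hit can be fixed at a probe resource only with bandwidth at least $4M$.
\end{lemma}

\begin{proof}[Proof (Lemma)]
Consider a relay from $g$ to $h$. Resource $p$ is not saturated by time $\tau_g+\delta$. So $t_g$ is the minimum of $\tau_g+\delta$ and the saturation time of $r_g$. Resource $p'$ is not saturated by time $\tau_g+3\delta$. So the sender finishes at time
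\[\min\{\tau_g+3\delta,\;2\tau_g+3\delta-t_g\}\in[\tau_g+2\delta,\tau_g+3\delta].\]
Unless $r_h$ stops the receiver earlier, $p'$ therefore stops him at a \emph{deadline} in $[\tau_g+4\delta,\tau_g+5\delta]$. The deadline is $\tau_g+4\delta$ if $g$ signals $1$, and it is $\tau_g+5\delta$ if $g$ signals $0$. It always precedes $\tau_h$. We obtain two facts.
\begin{itemize}
\item The receivers never use more than $B_h$ on $r_h$. If some input of $h$ signals $1$, they never use more than $B_h-K\delta=B_h-4M$.
\item If all inputs signal $0$ and $r_h$ is not saturated by time $\tau_h$, they use exactly $B_h$ at that time.
\end{itemize}
Hence a NOR gate signals $1$ if all inputs signal $0$. It signals $0$ if some input signals $1$, whatever the other inputs do.

Let $h$ be a probe for $(i,\beta)$ with input $g$. Up to time $1$, the receivers use at most $B_h-4M$ and player $i$ uses at most $M$. So no probe resource is saturated by time $1$. No cell is saturated before time $1/M\ge\delta$. Thus every flexible player reaches bandwidth at least $\delta$. There are three cases.

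\emph{Case 1:} $g$ signals $1$. The rigid players always leave at least $4M$ on $r_h$, and $i$ uses at most $2M$ up to time $\tau_h+\delta$. So $h$ signals $0$. If $i$ is not hit, all probes on his strategy are in this case, which proves the last claim.

\emph{Case 2:} $g$ signals $0$ and $i$ is not on $\beta$. The load on $r_h$ is below its capacity before time $\tau_h+\delta$. So $h$ signals $0$.

\emph{Case 3:} $g$ signals $0$ and $i$ is on $\beta$. If $r_h$ were not saturated by time $\tau_h$, its load at that time would be at least $B_h+\tau_h+\delta$, a contradiction. So $h$ signals $1$, and $i$ finishes by time $\tau_h\le1+\eta$.

It remains to treat gate $1$. Without overload, cell $e$ has load at most $u_e+1$ up to time $1$, so all sensors signal $0$. Now let $e$ have negative room. If no cell were saturated by time $1-\delta$, no player on $e$ would be fixed by then. The load on $e$ would be at least $(u_e+2)(1-\delta)>u_e+2-\varepsilon/2$, which is impossible. So some sensor signals $1$. The lemma follows by induction over the gates.
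\end{proof}

\paragraph{Equilibria.}
Let $S$ be an $\alpha$-PNE. Note that $\alpha w_i(1+\eta)<4M$ for every flexible player $i$. The preferred option of the flag or of a pointer does not depend on that player's own position. If he were misplaced, he would be hit. After switching he would not be hit and would obtain at least $4M$. So the flag shows the correct mode and all pointers are on their preferred options.

Suppose that the configuration is not stable. Then $\mu$ exists and is hit, so
\[\alpha\,b_\mu(S)\le(Aw_\mu+1-\varepsilon)(1+\eta)\le Aw_\mu+1-\tfrac34\varepsilon .\]
Let $\mu$ switch. The flag and the agents inspected before $\mu$ have not moved, so he is now on his preferred option. The pointers have not moved either. Hence Step 4 hits every other agent, and $\mu$ is not hit at all. On a cell $e$ of his new option, the other agents have total weight at most $u_e-Aw_\mu$, and the output player uses at most $1$. So $e$ leaves him at least
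\[u_e+1-\tfrac\varepsilon2-(u_e-Aw_\mu)(1+\eta)>Aw_\mu+1-\tfrac34\varepsilon .\]
The probe resources leave him at least $4M$. Thus he gains a factor of more than $\alpha$, a contradiction. This proves (ii). Properties (i) and (iii) hold by construction after multiplying all capacities by $1/\delta$, since there are at least $K$ players.

\paragraph{The network.}
Let the system be separated. Turn every resource into an arc. Whenever one resource directly follows another in some strategy, join them by a connecting arc, using one arc per such pair. Give every player a private source and sink, and join them to the first and last resources of his strategies. Each added arc gets a capacity larger than the sum of all original capacities, so it is never saturated.

Call the private resource and the resources $p$ of an output player his \emph{chain}. The only connections leading into a gate resource or a cell, apart from those from sources, are of three kinds. They go from a probe to the next probe of the same pair $(i,\beta)$, from the last such probe to the first cell of the option, or from a cell to the next cell of its line. Chains lead only to resources $p'$ and sinks, and resources $p'$ lead only to sinks. So the graph is acyclic. We check that no player has an additional path.

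A flexible player must pass all probes of one pair $(i,\beta)$ and then, unless the option is empty, follow its line. Since the system is separated, he can leave for his sink only at the end of that option. The chain of $g$ can be entered only from $r_g$ or from the source of a sender, so the path of an output player is unique. A resource $p'$ is entered only from $p$ and $r_h$. The sender cannot reach $r_h$. The receiver could reach $p$ only through $r_g$. If $h$ is a NOR gate, he cannot reach any other gate resource or cell. If $h$ is a probe, he can reach only later probes and cells among these, whereas $g$ is an earlier gate. This proves (iv).
\end{proof}

\subsection{Locks}\label{sec:lock}

Let $\Phi$ be a CNF formula with at most three literals per clause. A lock for $\Phi$ is a cell system with a special agent, the \emph{token}. The token will fit into the lock only if the lock stores a satisfying assignment. While the token is outside, the other agents need spare room to rewrite the lock. In the \emph{weighted lock} this room comes from the large weight of the absent token. In the \emph{unweighted lock} it comes from a tree of agents who cannot occupy all parts of the lock at once.

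We treat both versions together. Put $a=A-1$ and choose the parameters as follows.
\[
\begin{array}{l|cccc}
 & G & W & q & d\\ \hline
\text{weighted lock} & 10Aa+1 & G & G & 0\\
\text{unweighted lock} & 10a+1 & 1 & 1 & 10a
\end{array}
\]
Let $D=a(W+q+1)$ and $\sigma=3D+a$. The token has weight $w^\star=\sigma+1-d$. In both versions
\begin{equation}\label{eq:gap}
a+GW-d\;\ge\;Aw^\star .
\end{equation}
In the weighted lock this follows from $\sigma=a(6G+4)$ and $G^2=10AaG+G\ge A\sigma+1$. In the unweighted lock we have $\sigma=10a$ and $w^\star=1$, and both sides equal $A$.

\paragraph{Switches.}
A \emph{switch} for a variable $x$ is a set of agents of weight $W$, called \emph{voters}. Each votes for $x$ or for $\neg x$. Each of the two literals $\ell$ has at most $q$ \emph{support lines}, and each cell $e$ on them is associated with a set $V_e$ of voters. A voter who votes \emph{against} $\ell$ uses exactly those cells $e$ on the support lines of $\ell$ for which he is in $V_e$.

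Let $s(e)$ be the number of voters in $V_e$ who vote \emph{for} $\ell$. For a support line $L$ put $s(L)=\min_{e\in L}s(e)$. Let $s(\ell)$ be the sum of $s(L)$ over the support lines of $\ell$. We need two properties.
\begin{itemize}
\item[(S1)] In every configuration, $s(x)=0$ or $s(\neg x)=0$.
\item[(S2)] If all voters vote for $\ell$, then $s(\ell)=G$. In particular, $s(\ell)\le G$ always holds.
\end{itemize}

In the weighted lock, the voters form a $G\times G$ array. The literal $x$ has one support line per row, with one cell for each voter of that row, and $V_e$ consists of this voter. The literal $\neg x$ has one support line with one cell per row, and $V_e$ is that row. If $s(x)>0$, some row votes unanimously for $x$, so $s(\neg x)=0$. Property (S2) is immediate. Every option is a single cell.

In the unweighted lock, we identify the symbols $1$ and $0$ with $x$ and $\neg x$. The voters are the binary words with fewer than $G$ zeros and fewer than $G$ ones, so there are fewer than $4^G$ of them. A \emph{leaf} is a word $v\beta$ that is not a voter, where $v$ is a voter and $\beta\in\{0,1\}$. The literal opposite to $\beta$ has one support line. Its cells are the leaves ending in $\beta$, in lexicographic order. For such a leaf $e$, the set $V_e$ consists of the $G$ words $v$ for which $v\beta$ is a prefix of $e$. Leaves with a common prefix are consecutive, so the options are valid. Property (S2) is again immediate. For (S1), start at the empty word and repeatedly append the vote of the current voter. This ends at a leaf $e$ with some last symbol $\beta$. All of $V_e$ vote for $\beta$, so $s(e)=0$.

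\paragraph{Registers.}
A \emph{valve} is a group of $D+GW$ agents of weight $1$ with the same two options, called \emph{in} and \emph{out}. Its \emph{level} is the number of agents who are in, minus $D$. Thus levels range from $-D$ to $GW$.

A \emph{register} contains a switch for every variable of $\Phi$ and a \emph{clause cell} for every clause $C$. For every literal $\ell$ it contains a \emph{distribution line}, with one cell $(\ell,C)$ for each clause $C$ containing $\ell$. These parts are linked by two kinds of valves.
\begin{itemize}
\item Every support line $L$ of $\ell$ has a valve with level $z_L$. Its option \emph{in} is all of $L$. Its option \emph{out} is the whole distribution line of $\ell$.
\item Every cell $(\ell,C)$ has a valve with level $z_{\ell,C}$. Its option \emph{in} is this cell. Its option \emph{out} is the clause cell of $C$.
\end{itemize}

\paragraph{The lock.}
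A lock has $2^d$ registers, one at each leaf of a complete binary tree of depth $d$. All clause cells form one line, ordered register by register from left to right. Every inner node has a \emph{selector}, an agent of weight $1$. His options are all clause cells below the left child and all clause cells below the right child. The option \emph{in} of the token consists of all clause cells, and its option \emph{out} is empty. The weighted lock has no selectors and is therefore separated. All weights in the unweighted lock are $1$.

A support cell $e$ has capacity $W|V_e|+D$. A cell $(\ell,C)$ has capacity $q_\ell GW+D$, where $q_\ell$ is the number of support lines of $\ell$. The clause cell of $C$ has capacity $|C|GW+\sigma$. The rooms are therefore
\begin{align}
&Ws(e)-z_L &&\text{for a cell $e$ of the support line $L$,}\label{eq:r1}\\
&\textstyle\sum_{L}z_L-z_{\ell,C} &&\text{for the cell $(\ell,C)$,}\label{eq:r2}\\
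&\textstyle\sigma+\sum_{\ell\in C}z_{\ell,C}-\pi &&\text{for the clause cell of $C$.}\label{eq:r3}
\end{align}
In~\eqref{eq:r2} the sum is over the support lines of $\ell$. In~\eqref{eq:r3}, $\pi$ is the total weight of the selectors and the token that are on the cell.

Following the positions of the selectors from the root leads to one register. The \emph{content} of the lock is the assignment that makes $x$ true exactly if $s(x)>0$ in this register. By (S1), it makes every literal with $s(\ell)>0$ true. By (S2), it agrees with every unanimous switch of this register.

\begin{lemma}\label{lem:sound}
If the token is in and no cell of the lock has negative room, then the content satisfies $\Phi$.
\end{lemma}

\begin{proof}
In the register that defines the content we have $\pi=d+w^\star=\sigma+1$. Let $C$ be a clause. By~\eqref{eq:r3}, some $\ell\in C$ has $z_{\ell,C}>0$. By~\eqref{eq:r2}, some support line $L$ of $\ell$ has $z_L>0$. By~\eqref{eq:r1}, $s(L)>0$. So $\ell$ is true.
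\end{proof}

\paragraph{Steering.}
A rule \emph{steers} a lock to an assignment $y$ if it treats the agents other than the token as follows. It first inspects the voters, who prefer to vote according to $y$. A register is \emph{done} if none of its voters is misplaced. In each other register, take the first misplaced voter in a fixed order, and call the line that contains his preferred option \emph{critical}. The \emph{targets} of the valves are
\[
z_L^\star=\begin{cases}-aW&\text{if $L$ is critical,}\\ Ws(L)-a&\text{otherwise,}\end{cases}
\qquad\qquad z^\star_{\ell,C}=\sum_Lz_L^\star-a .
\]
All targets lie between $-D$ and $GW$. In a done register, $z^\star_{\ell,C}\ge Ws(\ell)-D$.

The rule then inspects the valves and selectors. In a valve with target $z^\star$, the first $z^\star+D$ agents prefer \emph{in} and the others prefer \emph{out}. A selector prefers the left child if all registers below it are done, and the right child otherwise. These preferences depend only on the positions of the voters, which are already known.

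\begin{lemma}\label{lem:steer}
Let a lock be steered to a satisfying assignment of $\Phi$. Suppose that the token is out and no other agent of the lock is movable. Then all registers are done, no cell of the lock has negative room, and every clause cell has room at least $Aw^\star$.
\end{lemma}

\begin{proof}
A valve below its target contains a misplaced agent who prefers \emph{in}. A valve above its target contains one who prefers \emph{out}. Such an agent is movable if the cells of that option have room at least $a+1=A$. We proceed in three steps.

\emph{Step 1: No valve is below its target.} If $z_L<z_L^\star$, then every cell of $L$ has room at least $a+1$ by~\eqref{eq:r1}. So $z_L\ge z_L^\star$ for all $L$. If $z_{\ell,C}<z^\star_{\ell,C}$, then the cell $(\ell,C)$ has room at least $a+1$ by~\eqref{eq:r2}. So this is impossible as well.

Call a register \emph{free} if~\eqref{eq:r3} is at least $a$ for all its clause cells when the levels are replaced by their targets. A register that is used by no selector is free, since $\sigma-3D=a$. In a done register, every clause has a literal with $s(\ell)=G$. At the targets,~\eqref{eq:r3} is then at least
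\[\sigma+GW-3D-d=a+GW-d\ge Aw^\star\]
by~\eqref{eq:gap}. So a done register is free, and by Step 1 its clause cells actually have room at least $Aw^\star$.

\emph{Step 2: A free register is done and has no negative room.} If $z_{\ell,C}>z^\star_{\ell,C}$, then the clause cell of $C$ has room at least $a+1$ by Step 1. So all these valves are at their targets. If $z_L>z_L^\star$, then every cell of the corresponding distribution line has room at least $a+1$ by~\eqref{eq:r2}. So all valves of the register are at their targets, and all its rooms are nonnegative.

Suppose the register is not done, and consider its first misplaced voter. Let $e$ be a cell of his preferred option. Then $e$ is on the critical line, which belongs to the literal he currently votes for, and he is in $V_e$. Hence $s(e)\ge1$, and $e$ has room at least $W+aW=AW$. So he is movable, a contradiction.

\emph{Step 3: All registers are done.} Call a node \emph{complete} if all registers below it are done. Suppose the root is not complete. We walk down the tree through nodes that are not complete. If neither child of the current node is complete, we go to the child that the selector does not use. If one child is complete, the selector prefers it, and all cells of that option have room at least $A$. Since he is not movable, he uses that child, and we go to the other one. The walk ends at a register that is not done and is used by no selector. This contradicts Step 2.

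Since done registers are free, the remaining claims follow.
\end{proof}

\subsection{The Reduction}\label{sec:red}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We read words in $\{0,1\}^N$ as integers, most significant bit first. An instance of \textsc{Iter} is a circuit $f:\{0,1\}^N\to\{0,1\}^N$ with $f(y)\ge y$ for all $y$ and $f(0)>0$. Let $Y=\{y\mid f(y)>y\}$. The task is to find $y\in Y$ with $f(y)\notin Y$. This problem is PLS-complete~\cite{Morioka}, see also~\cite[Section 2.2]{FGHS}.

Encode a circuit for membership in $Y$ gate by gate as a formula $\Phi$ with at most three literals per clause. Its first variables $x_1,\dots,x_N$ are the inputs. For a word $y$, let $\hat y$ be the assignment obtained by evaluating the circuit on $y$. The satisfying assignments of $\Phi$ are exactly the $\hat y$ with $y\in Y$.

Our cell system consists of $N$ disjoint locks for $\Phi$, all of the same version. Let $X_j=1$ if token $j$ is in and $X_j=0$ otherwise. In mode $1$, all tokens prefer \emph{out} and all locks are steered to $\hat0$. In mode $0$, the rule proceeds as follows.
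\begin{enumerate}
\item For $j=1,\dots,N$, inspect the voters for $x_1,\dots,x_j$ in all registers of lock $j$, with preferred values $X_1,\dots,X_{j-1},1$. Then inspect token $j$. It prefers \emph{in} exactly if none of these voters is misplaced.
\item Inspect the remaining agents of all locks with $X_j=1$, with arbitrary fixed preferences. Let $y$ consist of the first $N$ bits of the content of the last such lock. If there is none, let $y=0$.
\item Let $y'=f(y)$. Steer every lock $j$ with $X_j=0$ to the assignment obtained from $\widehat{y'}$ by replacing its first $j$ bits with $X_1,\dots,X_{j-1},1$. This is consistent with Step 1.
\end{enumerate}

We claim that in every stable configuration, $y$ solves the instance of \textsc{Iter}. First suppose that the configuration is overloaded, so that the mode is $1$. A token that is in would be movable, since its preferred option is empty. So all tokens are out. By Lemma~\ref{lem:steer} no room is negative, a contradiction.

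Thus there is no overload and the mode is $0$. A token that is in must prefer \emph{in}, since otherwise it would be movable. Let $j^\star$ be the last index with $X_{j^\star}=1$. The voters inspected in Step 1 for lock $j^\star$ are then not misplaced, so $y$ begins with $X_1\dots X_{j^\star}$. Hence $y\ge X$, where $X=X_1\dots X_N$. Lemma~\ref{lem:sound} gives $y\in Y$. Both conclusions also hold if no token is in.

We obtain $y'>y\ge X$. Let $j$ be the first position in which $y'$ and $X$ differ. Then $X_j=0$ and $y'$ begins with $X_1\dots X_{j-1}1$. So lock $j$ is steered to $\widehat{y'}$. Suppose that $y'\in Y$. By Lemma~\ref{lem:steer}, no voter of lock $j$ is misplaced, and all its clause cells have room at least $Aw^\star$. Then token $j$ prefers \emph{in} and is movable, a contradiction. Hence $f(y)\notin Y$, which proves the claim.

We now apply Theorem~\ref{thm:sim}. Let $Z\ge2$ be the size of the instance of \textsc{Iter}. For fixed $\varepsilon$, the game is constructed in time $(AZ)^{O(1)}$ with weighted locks and in time $2^{O(A)}Z^{O(1)}$ with unweighted locks. With weighted locks it is a network game on an acyclic graph, and its rates are $1$, $W$ and $w^\star$. These are at most $M\le K\le n$.
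\begin{enumerate}[(a)]
\item Use weighted locks with $A=Z$ and $\varepsilon=1$. Then $n\le A^{1/\gamma}$ for a constant $\gamma>0$, so every $n^\gamma$-PNE is an $A$-PNE.
\item Use weighted locks with $A=1$. Then $W=w^\star=1$, so the game is an MMFG. Choose $\varepsilon\le2-\alpha$.
\item Use unweighted locks with $A=\lceil\log Z\rceil$ and $\varepsilon=1$. The construction takes polynomial time, and $\lceil c\log n\rceil\le A$ for a constant $c>0$.
\item Use unweighted locks with $A=\lfloor k/49\rfloor$ and $\varepsilon=\frac1{49}$, so that $A+1-\varepsilon\ge k/49$. A valve has $13a+1$ agents. A clause cell is available to at most three valves, $10a$ selectors and the token, hence to at most $49a+4\le k$ agents. Every other cell is available to two valves, or to one valve and $G$ voters, which is fewer.
\end{enumerate}
In each case every $\alpha$-PNE induces a stable configuration and thus yields a solution of \textsc{Iter}. Membership in PLS was noted in Section 2.
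\end{proof}

Two gaps remain for equal rates. With explicit strategies and unbounded contention, our bounds are $\Omega(\log n)$ and $O(\sqrt{n\log m})$. For networks in which all paths are allowed, we have hardness only below $2$, because a selector could traverse both of his options. It would be very interesting to know whether such networks admit constant-factor approximate equilibria in polynomial time.

\end{document}
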